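# Unanimity in Maximal Condorcet Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akello-Egwell, Leedham-Green, Litterick, Markström and Riis discovered that all the orders in a maximal Condorcet domain can agree on a pair of alternatives, or on the position of an alternative. We ask how far such agreement can go.

For $n\ge 4$ alternatives we prove that the distances between the best and worst positions of the alternatives add up to at least $4n-8$. Equality is attained for every such $n$, by a domain in which no alternative moves more than four places. For $n\ge 2$ we determine all possible sets of fixed positions. In particular the largest possible number of fixed alternatives is $\lfloor n/5\rfloor$.

We also show that a partial order is formed by the unanimous pairs on a subset of the alternatives of some maximal Condorcet domain if and only if it is formed by the unanimous pairs of some Condorcet domain. Almost all labelled partial orders have this property, but not all do. For every $n\ge 6$ we construct a maximal peak-pit domain with a unanimous pair, which disproves the conjecture that maximal peak-pit domains are copious.

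## 1 Introduction

Condorcet [3] observed that pairwise majority voting can produce a cycle, even though every voter ranks the alternatives linearly. Black [2] showed that this cannot happen when the rankings are single-peaked on a common axis. A set of rankings which guarantees a transitive majority for every odd number of voters is now called a *Condorcet domain*, and Ward [19] and Sen [18] characterised these sets through their restrictions to triples of alternatives.

Most later work has asked how much freedom a Condorcet domain can leave to the voters. Freedom has usually been measured by size. Fishburn [5] gave constructions of large domains, Raz [17] proved an exponential upper bound, and recent constructions can be found in [10]. It has also been measured by the sizes of restrictions to small sets of alternatives [9]. In both cases one is led to the *maximal* Condorcet domains, those to which no ranking can be added. See [16] for a survey.

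One might expect maximality by itself to guarantee a good deal of freedom. Karpov and Slinko [12] asked whether every maximal Condorcet domain is *ample*, meaning that each pair of alternatives is ranked in both ways. The enumeration by Akello-Egwell, Leedham-Green, Litterick, Markström and Riis [1] showed that this fails for five alternatives. It also revealed *fixing* maximal domains, in which some alternative has the same position in every order. The authors of [1] asked how large such domains can be. For the peak-pit domains, which include the single-peaked ones, it has been conjectured that maximality implies copiousness, and hence ampleness; see [10, Section 4].

In this paper we ask a different question about these examples: on how much can the orders in a maximal Condorcet domain agree? We first consider positions. The *range* of an alternative is the distance between its best and worst positions. We show that for $n\ge4$ alternatives the least possible sum of the ranges is exactly $4n-8$. In our extremal domains at most $4n$ of the $\binom n2$ pairs are ranked in both ways. For $n\ge2$ we show that a set of positions is the set of fixed positions of a maximal domain if and only if it avoids the first two and last two positions and its members are at distance at least five from each other.

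We then consider pairs. The unanimous pairs of a domain form a partial order, and we show that maximality places no additional restriction on its induced suborders. The Condorcet property does restrict them, since it excludes the Boolean lattice of rank seven. Along the way we disprove the conjecture on peak-pit domains and answer the question in [1] on the size of non-ample domains.

### 1.1 Outline of the paper

Section 2 contains definitions and a basic lemma. In Section 3 we give two constructions of maximal domains. Section 4 treats ranges, Section 5 fixed alternatives, and Section 6 the partial order of unanimous pairs. Open questions are stated where they arise.

## 2 Background material and Definitions

A *domain of degree $n$* is a non-empty set of linear orders on a set $X$ of $n$ alternatives. We write orders as words, and $a<b$ means that $a$ precedes $b$. An *interval* of an order is a set of consecutive alternatives, and two consecutive alternatives are *neighbours*. The *dual* of a domain is obtained by reversing all its orders.

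A domain is a Condorcet domain if there is no triple on which it has all of the restrictions $abc$, $bca$ and $cab$ [19]. Equivalently, every triple satisfies a *law* $x\mathrm Ni$, which says that the member $x$ of the triple never comes $i$th among the three [18]. As in [1] we write CD for Condorcet domain, MCD for maximal Condorcet domain, and $F(n)$ for the largest size of a CD of degree $n$.

A CD is *peak-pit* if every triple satisfies a law $x\mathrm N1$ or $x\mathrm N3$. A triple is *copious* if the CD has four restrictions to it, and the CD is copious if all its triples are.

**Definition 2.1.** A pair of alternatives is *unanimous* in a domain $D$ if all orders in $D$ rank it in the same way, and *contested* otherwise. The unanimous pairs form a partial order, the *unanimity order* of $D$. The *range* $r(x)$ is the difference between the largest and smallest positions of $x$ in the orders of $D$. If $r(x)=0$ then $x$ is *fixed*.

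Note that a triple containing a unanimous pair $a<b$ satisfies $b\mathrm N1$.

An order $R$ is *compatible* with a CD $D$ if $D\cup\{R\}$ is a CD, so an MCD contains every order compatible with it. Compatibility can be checked one triple at a time. A triple is no obstacle if the restriction of $R$ to it already occurs in $D$, or obeys a law which $D$ obeys there. Conversely, a compatible order must obey the unique law of each copious triple.

**Lemma 2.2.** *Let $D$ be a CD and let $R,R'\in D$.*

*(a) Interchanging two neighbours in $R$ which form a unanimous pair gives an order compatible with $D$. Hence, in an MCD, neighbours always form a contested pair.*

*(b) If $R$ and $R'$ have the same set of alternatives in the first $k$ positions, then the order which follows $R$ in these positions and $R'$ in the others is compatible with $D$.*

*Proof.* (a) Let the pair be $a<b$. The new restriction to a triple $\{a,b,t\}$ is $tba$ or $bat$. A forbidden cyclic set containing one of these also contains the other, and neither occurs in $D$.

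(b) A triple with at least two members in the first $k$ positions is ordered as in $R$. Any other triple is ordered as in $R'$. ∎

We will also use the standard fact that an MCD contains the majority order $\operatorname{maj}(R,S,T)$ of any three of its members [15].

## 3 Chains of domains

Both of our constructions arrange small domains in a row and let only adjacent ones interact. Two domains are joined in a related way in the scheme of Karpov and Slinko [11], and the interchange of two boundary alternatives appears in the proof of [10, Proposition 1]. The connectors below come from Fishburn's replacement scheme [5]. The point here is that a long row can be maximal although its distant parts never interact.

### 3.1 Blocks and connectors

Partition the alternatives into a sequence of *parts*
$$E_0,\ X_1,\ E_1,\ X_2,\ \dots,\ X_m,\ E_m,\qquad m\ge1 .$$
The *blocks* $X_i$ are non-empty, while the *connectors* $E_i$ may be empty. Place an MCD on each non-empty part, subject to the following conditions.

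- A block which is followed by further alternatives has at least two members, and each member which can be second to last in its MCD can also be last.
- A block which is preceded by further alternatives satisfies the dual condition.
- A block to which both conditions apply has at least three members.

Choose an order from the MCD of each part, and concatenate these. At the $i$th junction we see a word $aEb$, where $a$ is last in $X_i$, $E$ is the chosen order of $E_i$, and $b$ is first in $X_{i+1}$. Independently at each junction, replace this word by any of
$$aEb,\qquad abE,\qquad Eab,\qquad Eba .$$
Here $a$ is omitted if $i=0$ and $b$ is omitted if $i=m$. We call the set of all orders obtained in this way a *chain domain*.

**Proposition 3.1.** *Every chain domain is an MCD.*

*Proof.* A triple inside one part satisfies a law. Suppose that two members of a triple lie in one part and the third, $u$, does not. If the part is a connector then $u\mathrm N2$ holds. If it is a block then $u\mathrm N1$ or $u\mathrm N3$ holds, according as $u$ lies in a later or an earlier part. A triple meeting three parts contains a unanimous pair, unless it consists of some $a\in X_i$, $s\in E_i$ and $b\in X_{i+1}$, and then $b\mathrm N1$ holds. So we have a CD.

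Let $R$ be a compatible order. Its restriction to each part belongs to the MCD on that part. Consider the $i$th junction, with the obvious omissions if $i$ is $0$ or $m$. Let $a'<a$ be the last two members of $X_i$ in $R$, and let $b<b'$ be the first two members of $X_{i+1}$. Both $a$ and $a'$ can be last in their block, and both $b$ and $b'$ can be first in theirs. Hence the following triples are copious, and $R$ obeys their laws.

- $\{a',a,u\}$ for $u\in E_i\cup\{b\}$. Thus $a'$ precedes $E_i$ and $b$.
- $\{u,b,b'\}$ for $u\in E_i\cup\{a\}$. Thus $b'$ follows $E_i$ and $a$.
- $\{s,s',a\}$ and $\{s,s',b\}$, where $s,s'$ are neighbours in the restriction of $R$ to $E_i$, and so are contested by Lemma 2.2. Thus neither $a$ nor $b$ separates $E_i$.
- $\{a,s,b\}$ for $s\in E_i$. Thus $b$ is not first in such a triple.

So on $X_i\cup E_i\cup X_{i+1}$ the order $R$ consists of $X_i\setminus\{a\}$, then one of the four permitted words, then $X_{i+1}\setminus\{b\}$. A block with alternatives on both sides has a member which is neither first nor last in it. By transitivity these restrictions therefore determine $R$, and $R$ belongs to the chain domain. ∎

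Apart from MCDs of degree two and three, the only block we need is the fixing MCD found in [1],
$$\Phi=\{12345,\ 25314,\ 41352,\ 54321\}.$$
Both $\Phi$ and the MCD of degree three defined by $1\mathrm N2$ satisfy all the conditions on blocks.

It is asked in [1] whether the largest size of a non-ample MCD is $o(F(n))$. The answer is no, and even bounded ranges cost little in size.

**Corollary 3.2.** *(a) For $n\ge6$ there is a fixing, non-ample MCD of degree $n$ and size $8F(n-5)$, and this is not $o(F(n))$.*

*(b) For every $\delta>0$ there is a constant $K$ such that, for all large $n$, some MCD of degree $n$ has size at least $F(n)^{1-\delta}$ and all ranges at most $K$.*

*Proof.* (a) Take $\Phi$ followed by a connector carrying a largest CD. The centre of $\Phi$ is fixed and always precedes the connector. If $F(n-5)/F(n)$ tended to $0$ then $F$ would grow faster than every exponential, contradicting the bound $F(n)\le C^n$ of [17].

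(b) Concatenation gives $F(s+t)\ge F(s)F(t)$. Together with $2^{n-1}\le F(n)\le C^n$, this shows that $F(n)^{1/n}$ tends to a finite limit $c\ge2$. Take $m=\lfloor n/(t+3)\rfloor$ blocks defined by $1\mathrm N2$, put largest CDs of degree $t$ on $E_1,\dots,E_m$, and put the remaining alternatives in $E_0$. The ranges are bounded in terms of $t$, and the size is at least $F(t)^m$. Since $F(t)^{1/(t+3)}\to c$, a sufficiently large fixed $t$ will do. ∎

### 3.2 Peak-pit domains

The blocks above use laws $x\mathrm N2$. These laws can be avoided.

**Theorem 3.3.** *For every $n\ge6$ there is a peak-pit MCD of degree $n$ which is not ample and has all ranges at most $7$.*

*Proof.* Take $m\ge3$ blocks $X_1,\dots,X_m$, each a copy of $\{1,2,3,4\}$. Inside a block impose $3\mathrm N1$ on $\{1,2,3\}$, $4\mathrm N1$ on $\{1,2,4\}$, $1\mathrm N3$ on $\{1,3,4\}$ and $2\mathrm N3$ on $\{2,3,4\}$. These laws say that the block begins with $1$ or $2$ and ends with $3$ or $4$.

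On a pair from one block together with an alternative $a$ from an earlier block, or $b$ from a later block, impose the following laws.

| pair | 12 | 34 | 13 | 24 | 14 | 23 |
|---|---|---|---|---|---|---|
| with $a$ | $a$N3 | $a$N3 | 3N1 | 4N1 | $a$N3 | $a$N3 |
| with $b$ | $b$N1 | $b$N1 | $b$N1 | $b$N1 | 1N3 | 2N3 |

On a triple meeting three blocks, let the member of the latest block never come first. Let $D$ consist of all orders obeying these laws.

Given the laws inside a block, the table says precisely that the members of the block which precede $a$ form a set in $\mathcal A$, and those which follow $b$ form a set in $\mathcal B$, where
$$\mathcal A=\{\emptyset,\{1\},\{2\},\{1,3\},\{2,4\}\},\qquad \mathcal B=\{\emptyset,\{3\},\{4\},\{1,4\},\{2,3\}\}.$$
If $b<a$ then these two sets cover the block, which is impossible. So $a<b$.

Call a triple *near* if it lies within two consecutive blocks, and consider an order obeying the laws of the near triples. We have just seen that it has $X_i$ before $X_{i+2}$. The first member of an interior block precedes all of the next block, so $X_i$ precedes $X_j$ whenever $j\ge i+2$. The order therefore obeys all the other laws as well. To prove that $D$ is maximal it is thus enough to show that the near triples are copious.

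This is immediate for triples inside a block. For the others, concatenate permitted orders of the blocks so that $X_i$ ends with a set $B\in\mathcal B$ and $X_{i+1}$ begins with a set $A\in\mathcal A$, and interchange the intervals $B$ and $A$. The result lies in $D$. Given $a\in X_i$ we can choose $B$ to contain $a$, and then $a$ is preceded in $X_{i+1}$ by exactly $A$.

Taking $A=\emptyset$ gives both orders of any pair in $X_{i+1}$, with $a$ before the pair. For the pairs $12$, $34$, $14$ and $23$, the choices $A=\{1,3\}$ and $A=\{2,4\}$ give the two orders with $a$ in the middle. For the pair $13$, the choices $\{1\}$ and $\{1,3\}$ give $1a3$ and $13a$, and similarly for $24$. The second row of the table is handled in the same way. So $D$ is an MCD.

Now delete up to three alternatives from each of $X_1$ and $X_m$, and take all orders obeying the remaining laws. The near triples are still copious, and the proof that $X_i$ precedes $X_j$ needed only the interior blocks to be complete. This gives an MCD of every degree $n\ge6$, and it is not ample since $X_1$ always precedes $X_3$.

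Finally, any three members of a block include the pair $12$ or $34$. So an alternative precedes at most two members of the previous block and follows at most two members of the next. Its range is at most $2+3+2=7$. ∎

A copious domain is ample, so the conjecture recorded in [10, Section 4] fails for every $n\ge6$. For $n=6$ our example has size $40$, and hence belongs to one of the five non-ample classes of that size counted in [1]. Li [14] proved that peak-pit MCDs are connected, so all these examples are connected.

## 4 The ranges of the alternatives

Let $D$ be an MCD of degree $n$. For $1\le k\le n-1$ let $A_k$ be the set of alternatives which are always in the first $k$ positions, $B_k$ the set of those which never are, and $Z_k$ the set of the others. Every order has $i_k=k-|A_k|$ members of $Z_k$ inside the first $k$ positions, and $o_k=n-k-|B_k|$ members outside them. An alternative $x$ lies in exactly $r(x)$ of the sets $Z_k$, so
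$$\sum_x r(x)=\sum_{k=1}^{n-1}(i_k+o_k).$$
If $i_k$ or $o_k$ were zero then $Z_k$ would be empty, and positions $k$ and $k+1$ would hold a unanimous pair. So $i_k,o_k\ge1$ by Lemma 2.2.

**Lemma 4.1.** *Let $2\le k\le n-2$. If $o_k=1$ then $i_k\ge2$ and $i_{k+1}=i_k+1$. Dually, if $i_k=1$ then $o_k\ge2$ and $o_{k-1}=o_k+1$.*

*Proof.* Let $o_k=1$, so that $B_k\neq\emptyset$. Every order leaves exactly one member of $Z_k$ out of the first $k$ positions, and every $x\in Z_k$ is left out by some order. If $x$ had position $k+1$ whenever it was left out, it would unanimously precede $B_k$ and yet be a neighbour of a member of $B_k$. Hence some order $R_x$ leaves out $x$ and has a member of $B_k$ in position $k+1$.

Suppose that an order leaving out $x$ had a member of $A_k$ in position $k$. Combining it with $R_x$ by Lemma 2.2(b) would give unanimous neighbours. So $A_k\subseteq A_{k-1}$, and $i_k\ge i_{k-1}+1\ge2$.

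We can therefore choose distinct $x,y,z\in Z_k$. In $\operatorname{maj}(R_x,R_y,R_z)$ all $k+1$ members of $A_k\cup Z_k$ precede $B_k$, so no member of $B_k$ lies in $A_{k+1}$. The orders $R_x$ show that no member of $Z_k$ does. Thus $A_{k+1}=A_k$, as required. ∎

**Theorem 4.2.** *Every MCD of degree $n\ge4$ satisfies $\sum_x r(x)\ge4n-8$. For every $n\ge4$ equality holds for some MCD in which all ranges are at most $4$.*

*Proof.* Put $\varepsilon_k=i_k+o_k-4$ for $2\le k\le n-2$, and $\varepsilon_k=i_k+o_k-2$ for $k\in\{1,n-1\}$. We must show that $\sum\varepsilon_k\ge0$. By Lemma 4.1 a negative term equals $-1$, has $2\le k\le n-2$, and has $(i_k,o_k)$ equal to $(2,1)$ or $(1,2)$.

Suppose that $(i_k,o_k)=(2,1)$, so that $i_{k+1}=3$. If $\varepsilon_{k+1}\ge1$ we charge the deficit to $k+1$. Otherwise $k+1\le n-2$, $o_{k+1}=1$ and $\varepsilon_{k+1}=0$. Then $i_{k+2}=4$, so $\varepsilon_{k+2}\ge1$, and we charge the deficit to $k+2$. Deficits of type $(1,2)$ are charged to the left in the dual way.

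An index $j$ receives at most one charge from its left, since a charge from $j-2$ requires $\varepsilon_{j-1}=0$. If it receives one then $\varepsilon_j\ge1$ and $i_j\ge3$. Dually it receives at most one charge from its right, and then $\varepsilon_j\ge1$ and $o_j\ge3$. If it receives both then $\varepsilon_j\ge2$. This proves the bound.

For equality take a chain domain with at least two blocks and with empty connectors. Let the interior blocks have degree three and the law $1\mathrm N2$, so that their members have range $4$. Let the first block be either $\{12,21\}$, which gives the ranges $2,2$, or the MCD of degree three defined by $3\mathrm N1$, which gives the ranges $3,3,2$. Let the last block be the dual of either of these. Each end block falls short of $4$ per alternative by a total of $4$, so the sum is $4n-8$. The two end blocks together have $4$, $5$ or $6$ members, so every $n\ge4$ is covered. ∎

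Since $4n-8>3n$ for $n\ge9$, the bound $4$ on the individual ranges is also best possible for those degrees.

An alternative $x$ lies in at least $r(x)$ contested pairs, and in the domains just constructed it lies in at most eight. This determines the least number of contested pairs up to a factor of about two.

**Corollary 4.3.** *For $n\ge4$ the least number of contested pairs in an MCD of degree $n$ is between $2n-4$ and $4n$.*

**Question 4.4.** What is the exact minimum? What is the least sum of ranges for a peak-pit MCD?

## 5 Fixed alternatives

To locate the fixed alternatives we first need to know how two nearby orders in an MCD can differ. Throughout this section $D$ is an MCD.

### 5.1 Colours and steps

The *colour* of a contested pair $ab$ is the partition of $D$ into the orders with $a<b$ and those with $b<a$. Two orders *differ in* a colour $h$ if they lie in different classes of $h$, and they then disagree on every pair of colour $h$. Two colours *cross* if each class of one meets each class of the other. We write $G_h$ for the graph formed by the pairs of colour $h$, and $V_h$ for the set of alternatives in these pairs.

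An *$h$-step* is a pair of orders which differ in $h$ and in no other colour. An *$(h,g)$-square* is a set of four orders which differ only in $h$ and $g$. The steps are the edges of the median graph of $D$, for which see [15] and [7]. The next lemma is standard in that setting, and we include a proof for convenience.

**Lemma 5.1.** *(a) Any two orders in $D$ are joined by a sequence of steps, one for each colour in which they differ.*

*(b) Let $R,R'$ be an $h$-step and let $g$ cross $h$. Then some order in $D$ differs from $R$ in $g$, and only in colours crossing $h$. There is also an $(h,g)$-square.*

*(c) If $uv$ and $uw$ have crossing colours $h$ and $g$, then $vw$ has colour $h$ or $g$.*

*Proof.* (a) Say that $S$ is *between* $R$ and $R'$ if it agrees with them wherever they agree. If a third order of $D$ is between them we use induction. Otherwise $\operatorname{maj}(R,R',T)\in\{R,R'\}$ for every $T\in D$, so all the pairs on which $R$ and $R'$ disagree have the same colour.

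(b) Choose $T,T'\in D$ which differ from $R$ in $g$ and from each other in $h$. Then $R_1=\operatorname{maj}(R,T,T')$ and $R_1'=\operatorname{maj}(R',T,T')$ form an $h$-step, and $R_1$ differs from $R$ in $g$. If $R_1$ differs from $R$ in a colour $f$, then $R,R',T,T'$ show that $f$ crosses $h$. For $S\in D$ between $R$ and $R_1$, the order $\operatorname{maj}(S,R',R_1')$ differs from $S$ in exactly $h$. Applying this to both ends of a $g$-step between $R$ and $R_1$ gives a square.

(c) The restrictions to $\{u,v,w\}$ include $vuw$, $wuv$, one with $u$ first and one with $u$ last. So the law is $v\mathrm N2$ or $w\mathrm N2$, and $vw$ has the colour of $uv$ or $uw$ respectively. ∎

**Lemma 5.2.** *Let $R,R'$ be an $h$-step.*

*(a) A set $C$ which is an interval of both $R$ and $R'$ contains either all pairs of colour $h$ or none.*

*(b) The graph $G_h$ is connected, and $V_h$ is an interval occupying the same positions in $R$ and $R'$. Its last member is different in the two orders.*

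*Proof.* (a) Let $R^*$ be $R'$ with $C$ reordered as in $R$. A triple with at most one member in $C$ is ordered as in $R'$, and a triple inside $C$ as in $R$. Consider $c,c'\in C$ and $w\notin C$. If $w$ is on the same side of $C$ in $R$ and $R'$, this triple is ordered as in $R$. Otherwise $wc$ and $wc'$ both have colour $h$, so $D$ obeys $w\mathrm N2$, as does $R^*$. Hence $R^*\in D$. It disagrees with $R$ on exactly those pairs of colour $h$ which are not inside $C$, and the claim follows.

(b) An alternative lying between the members of a reversed pair is itself reversed with one of them. So each component of $G_h$ is an interval of both orders, and by (a) there is only one component. The alternatives outside $V_h$ do not move. A common last member of $V_h$ would lie in no reversed pair. ∎

A *partner* of $h$ is a colour $h'$ which crosses $h$ and has $V_{h'}=V_h$. The two colours of $\Phi$ are partners, and the MCDs of size four studied in [4] and [12] are the model for this notion.

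**Proposition 5.3.** *If $h$ has no partner, then every $h$-step interchanges two adjacent intervals and changes nothing else.*

*Proof.* Let $R,R'$ be an $h$-step and put $V=V_h$. Let $\Gamma$ be the graph on $V$ formed by the pairs whose colours cross $h$. We first show that $\Gamma$ is disconnected.

Call $Y\subseteq V$ a *module* if each vertex of $V\setminus Y$ is joined in $G_h$ to all of $Y$ or to none of it. The union of two intersecting modules is a module. Let $g$ cross $h$. By Lemma 5.1(c), each component of the graph formed on $V$ by the pairs of colour $g$ is a module. No such component is all of $V$. Indeed, $V$ is an interval of each order in an $(h,g)$-square, so Lemma 5.2(a) applied to $g$ would then give $V_g=V$.

Let $Y$ be maximal among the proper subsets of $V$ which are modules and are connected in $\Gamma$; single vertices have these properties. Suppose that $\Gamma$ has an edge $yu$ with $y\in Y$ and $u\notin Y$. Let $Y'$ be the component containing this edge in its own colour. By maximality $Y\cup Y'=V$.

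As $G_h$ is connected, some $v\in Y'\setminus Y$ is joined in $G_h$ to all of $Y$. Choose $t\in Y\setminus Y'$. In $G_h$ the vertex $t$ is joined to $v$, hence to all of $Y'$, and in particular to $u$. So $u$ is joined to all of $Y$, and $yu$ has colour $h$. This is a contradiction, so $\Gamma$ is disconnected.

Suppose that $t$ lies between the ends of an edge $uu'$ of $\Gamma$ in $R$. Lemma 5.1(b) gives an order which reverses $uu'$ and differs from $R$ only in colours crossing $h$. It also reverses $tu$ or $tu'$, which is thus an edge of $\Gamma$. So the components of $\Gamma$ are intervals of $R$, and likewise of $R'$. By Lemma 5.2(a) none of them contains a pair of colour $h$.

Some pair of neighbours in $R$ has colour $h$. Its members lie in adjacent components $U<U'$ of $\Gamma$, and $U'$ precedes $U$ in $R'$. Let $R^*$ be $R$ with $U$ and $U'$ interchanged. Every triple is ordered in $R^*$ as in $R$ or $R'$, except perhaps for triples $\{t,u,w\}$ with $u\in U$, $w\in U'$ and $t\in V\setminus(U\cup U')$.

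By duality assume that such a triple has the order $tuw$ in $R$. Its new order $twu$ is an obstacle only if both $utw$ and $wut$ occur in $D$. The first of these shows that $tu$ does not have colour $h$, so $t<u$ in both $R$ and $R'$. These four orders then show that the colour of $tu$ crosses $h$, contradicting $t\notin U$. Thus $R^*\in D$. It disagrees with $R$ only on pairs of colour $h$, so $R^*=R'$. ∎

For colours with a partner we use a theorem of Gallai [6]; see also [8]. It states that if the edges of a complete graph on at least two vertices are divided into classes, and no triangle meets three classes, then at most two of the classes form connected spanning subgraphs.

**Lemma 5.4.** *Let $h'$ be a partner of $h$, and let $\Delta$ be the graph on $V_h$ formed by the pairs, unanimous or not, which have neither of these colours. Then $h'$ is the only partner of $h$. If $C$ is a component of $\Delta$, then no member of $V_h\setminus C$ ever lies between two members of $C$, and $C$ contains no pair of colour $h$ or $h'$.*

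*Proof.* By Lemma 5.1(c) no triangle meets all of $G_h$, $G_{h'}$ and $\Delta$. The first two are connected and spanning, so $\Delta$ is disconnected. A second partner would give a connected spanning subgraph of $\Delta$.

Let $cc'$ be an edge of $\Delta$ in $C$, and let $w\in V_h\setminus C$. The colours of $wc$ and $wc'$ lie in $\{h,h'\}$, and they are equal by Lemma 5.1(c). So $w$ lies between $c$ and $c'$ either always or never. In the first case $cc'$ would have the colour of $wc$, so the second holds.

As $C$ is connected in $\Delta$, it follows that $w$ never lies between two members of $C$. So $C$ is an interval whenever $V_h$ is, and Lemma 5.2(a) gives the last claim. ∎

### 5.2 The possible sets of fixed positions

Let $x$ be fixed, and let $h$ be the colour of a contested pair containing $x$. Interchanging two adjacent intervals moves all of their members, so by Proposition 5.3 the colour $h$ has a partner $h'$. We call $Q=\{h,h'\}$ a *couple with centre $x$*. By Lemma 5.4 different couples have no colour in common.

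Put $V(Q)=V_h$, and let $W(Q)$ be the set of those $w$ for which the colour of $wx$ is in $Q$. A *mixed pair* of $Q$ is a pair $ww'$ such that $wx$ has colour $h$ and $w'x$ has colour $h'$. By Lemma 5.1(c) its own colour lies in $Q$.

**Lemma 5.5.** *Let $Q$ be a couple with centre $x$.*

*(a) Every order in $D$ has a mixed pair of $Q$ on each side of $x$.*

*(b) If $V(Q)$ is an interval of an order in $D$, then its first and last members lie in $W(Q)$.*

*(c) If $y\ne x$ is fixed, and a member of $W(Q)$ lies between $x$ and $y$ in some order, then $y\notin V(Q)$.*

*Proof.* An $h$-step does not move $x$. So the alternatives joined to $x$ in $G_h$ are equally divided between its two sides at both ends of the step, and hence in every order. The same holds for $h'$, which gives (a).

Let $C$ be the component of $\Delta$ containing $x$. Lemma 5.4 shows that $W(Q)=V(Q)\setminus C$ and that no member of $W(Q)$ ever separates $C$. With (a) this gives (b). It also gives (c), since $xy$ is unanimous, so that $y\in V(Q)$ would imply $y\in C$. ∎

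**Proposition 5.6.** *Between any two fixed alternatives of an MCD there are at least four positions.*

*Proof.* Suppose that $x<y$ are fixed and that the set $M(R)$ of alternatives between them in an order $R$ has size at most three.

Call a couple $Q$ with centre $x$ or $y$ *active* if $W(Q)$ meets some $M(R)$. By Lemma 5.5(c), $V(Q)$ then contains only one of $x$ and $y$. There is an active couple, since the successor of $x$ in any order is contested with $x$. The set $M(R)$ can change only along steps whose colours belong to active couples.

Say that an active couple $Q$ is *present* at $R$ if $M(R)$ contains a mixed pair of $Q$. By Lemma 5.5(a) this holds whenever $V(Q)$ is an interval of $R$. Two different couples with the same centre have disjoint sets $W$, so they cannot be present at the same order.

*Step 1: colours of different active couples do not cross.* Suppose that $h\in Q$ crosses $g\in Q'$. Both couples are present at an order in an $(h,g)$-square. So they have different centres, say $x$ and $y$ respectively, and $V_h$ meets $V_g$ because $|M|\le3$. Since $x\in V_h\setminus V_g$, some edge of $G_h$ joins a vertex $v\notin V_g$ to $V_g$. By Lemma 5.1(c) and the connectedness of $G_g$, the vertex $v$ is joined in $G_h$ to all of $V_g$. This contradicts $y\notin V_h$.

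*Step 2: choosing an extreme couple.* The colours of a couple divide $D$ into four *quarters*. Let $Q\ne Q'$ be active. A square for $Q'$ lies in a single quarter $q_1$ of $Q$, and a square for $Q$ lies in a single quarter $q'$ of $Q'$. An order outside $q_1\cup q'$ would, together with these squares, show that a colour of $Q$ crosses a colour of $Q'$. So $D=q_1\cup q'$.

Now choose an active couple $Q$ and a quarter $q$ of $Q$ with $|q|$ as large as possible. For each other active couple $Q'$ we must have $q_1=q$, since otherwise $q'$ would properly contain $q$. Hence no two orders in $D\setminus q$ differ in a colour of another active couple. By duality we may assume that $Q$ has centre $x$.

*Step 3: the shape of $Q$.* Let $R_0,R_1,R_2,R_3$ be a square for $Q$, in cyclic order, with $R_0\in q$. Call $w\in W(Q)$ *outer* if $w<x$ in $R_0$. Then $w\in M(R_2)$.

An outer $w$ precedes $y$ throughout $q$. It also does so throughout $D\setminus q$: it does so in $R_2$, and if $wy$ is contested then its colour belongs to an active couple with centre $y$. So $wy$ is unanimous, and by Lemma 2.2 an outer alternative is never last in $M(R)$.

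In $R_2$ the last member of $V(Q)$ is outer, by Lemma 5.5(b). It follows that $|M|=3$ and that, in each $R_i$, exactly two members of $V(Q)$ follow $x$. These two form a mixed pair. They are followed by an alternative $e\notin V(Q)$, the same for all $i$, and then by $y$. In particular $|W(Q)|=4$.

The last members of $V(Q)$ in the four orders are distinct. For adjacent orders this is Lemma 5.2(b), and opposite orders have disjoint pairs after $x$. So each outer alternative is last in $V(Q)$ in some $R_i$. After interchanging the names $R_1$ and $R_3$ if necessary, we can call the outer alternatives $a$ and $b$ so that
$$R_2=\cdots x\,b\,a\,e\,y\cdots,\qquad R_1=\cdots x\,s\,b\,e\,y\cdots$$
for some $s\in W(Q)$.

We have $x<b$ in exactly the two quarters containing $R_1$ and $R_2$. Within each of them the set $M$ and the order of the displayed mixed pair are constant. Neither $a$ nor $b$ can be last in $M$, so $e$ is last. Thus $b<e$ whenever $x<b$.

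But $b$ and $e$ are neighbours in $R_1$, so some $T\in D$ has $e<b$, and therefore $e<b<x$. The colour of $ex$ belongs to an active couple $Q^*$ with centre $x$. Here $Q^*\ne Q$, since $e\notin V(Q)$. By Step 2 we have $x<e$ throughout $D\setminus q$, so $T\in q$.

*Step 4: $e$ cannot pass $x$.* Go from $R_0$ towards $T$ as in Lemma 5.1(a), and stop after the step which reverses $ex$. No colour is used twice, no colour of $Q$ is used, and $ey$ is not reversed. So $e\in M$ until the last step.

List the active couples whose colours are used, in order, merging consecutive repetitions into one run. This gives $Q_1,\dots,Q_r=Q^*$, and we put $Q_0=Q$. Let $M_i$ be the set $M$ just before the $i$th run. It is also the set $M$ just after the previous run, or at $R_0$ if $i=1$. So $M_i$ contains a mixed pair of $Q_{i-1}$ and a different mixed pair of $Q_i$. The centres therefore alternate between $x$ and $y$, and $r\ge2$.

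The set $M_1\setminus\{e\}$ is a mixed pair of $Q_0$, so the mixed pair of $Q_1$ in $M_1$ contains $e$. Thus the colour of $ey$ lies in $Q_1$, and the first run is a single step of the other colour $g$ of $Q_1$.

Let $u\in M_2\setminus\{e\}$. If $u\in M_1$ then $u\in W(Q_0)$, so $u\notin W(Q_2)$. Otherwise $uy$ has colour $g$, and $ue$ is a mixed pair of $Q_1$. In neither case is $ue$ a mixed pair of $Q_2$. Now $M_2$ contains a mixed pair of $Q_2$, and any member of $W(Q_2)$ forms a mixed pair with one of its members. Hence $e\notin W(Q_2)$, so $Q_2\ne Q^*$ and $r\ge3$.

The mixed pair of $Q_2$ in $M_3$ is therefore $M_3\setminus\{e\}$, and that of $Q_3$ contains $e$. So the colour of $ey$ lies in $Q_3$, and $Q_3=Q_1$. But one colour of $Q_1$ has already been used and the other is never used. This is a contradiction. ∎

**Theorem 5.7.** *Let $n\ge2$. A non-empty set of positions $p_1<\dots<p_k$ is the set of positions of the fixed alternatives in some MCD of degree $n$ if and only if*
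$$p_1\ge3,\qquad p_{i+1}-p_i\ge5\quad(1\le i<k),\qquad p_k\le n-2 .$$
*The empty set also occurs. In particular the largest number of fixed alternatives in an MCD of degree $n$ is $\lfloor n/5\rfloor$.*

*Proof.* A fixed alternative is contested with its neighbours, so it is the centre of a couple. Lemma 5.5(a) and Proposition 5.6 now show that the conditions are necessary.

Conversely, take the chain domain with $k$ blocks $\Phi$ and with
$$|E_0|=p_1-3,\qquad |E_i|=p_{i+1}-p_i-5\quad(1\le i<k),\qquad |E_k|=n-2-p_k .$$
The middle alternative of the $i$th block is fixed at $p_i$. The other members of the block occur on both sides of it. The members of a connector move when a member of an adjacent block passes them. So no other alternative is fixed.

Black's single-peaked domain gives the empty set. Finally, the conditions can be met if and only if $5k\le n$. ∎

## 6 Unanimity orders

We now turn to the pattern formed by the unanimous pairs. Call a finite partial order *Condorcet* if it is the unanimity order of some CD. Extending that CD to an MCD on the same alternatives may destroy its unanimous pairs, as is clear when the CD is a single order. We show that they can all be protected by adding alternatives.

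**Theorem 6.1.** *Let $P$ be a partial order on a finite set $X$, with $c$ covering pairs. There is an MCD on a set $Y\supseteq X$ whose unanimity order induces $P$ on $X$ if and only if $P$ is Condorcet. In that case one can take $|Y|\le|X|+3c$.*

*Proof.* Necessity follows by restricting to $X$. For sufficiency we use the chain domain $\Lambda$ with connectors $\{u\}$ and $\{v\}$ and one block $Z=\{z_1,z_2,z_3\}$ defined by $z_1\mathrm N2$. It is an MCD, it contains $uz_1z_2z_3v$, and $u<v$ is unanimous in it.

Let $D$ be a CD on a set $Y\supseteq X$ whose unanimity order induces $P$; initially $Y=X$. Add compatible orders which extend $P$, one at a time, for as long as possible. If the resulting $D$ is an MCD we are done.

Otherwise let $D'$ be an MCD on $Y$ containing $D$. Then $D$ consists of exactly those orders in $D'$ which extend $P$. By Lemma 5.1(a) there is a step $R,R'$ in $D'$, of some colour $h$, with $R\in D$ and $R'\notin D$. This step reverses a pair of $P$. That pair is unanimous in $D$, and hence so is every pair of colour $h$.

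Choose neighbours $u<v$ in $R$ such that $uv$ has colour $h$. By Lemma 2.2(a), interchanging them gives an order which is compatible with $D$ but not in $D$. This order therefore does not extend $P$. So $u<v$ is a relation of $P$, and it is a covering pair since $u$ and $v$ are neighbours in $R$.

Insert three new alternatives $z_1z_2z_3$ directly after $u$ in every order of $D$. Then add the orders obtained from $R$ by replacing $uv$ with a member of $\Lambda$. The new domain restricts to $D$ on $Y$ and to $\Lambda$ on $Z\cup\{u,v\}$. Every triple not covered by these two restrictions contains some $z\in Z$ and some $t\notin Z\cup\{u,v\}$.

- If the third member is in $Z\cup\{u\}$, then $t\mathrm N2$ holds.
- If the third member is $t'\notin Z\cup\{u,v\}$, then the triple behaves like $\{u,t,t'\}$.
- If the third member is $v$, then $z<v$ except in the added orders. In those, $t$ is either always first in the triple or always last. So $v\mathrm N1$ or $z\mathrm N3$ holds, respectively.

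We thus have a CD whose unanimity order induces $P$, and we repeat the process. Since $\Lambda$ is maximal, every later domain restricts to $\Lambda$ on $Z\cup\{u,v\}$, and no order compatible with it has $v<u$. So no covering pair is chosen twice, and there are at most $c$ insertions. ∎

One might hope that, more generally, every CD which is closed under majorities is a restriction of an MCD. This is false.

**Observation 6.2.** *No MCD has the restriction $\{abcd,\ badc\}$ to four of its alternatives.*

*Proof.* The pairs $ab$ and $cd$ would have the same colour $h$, and the other four pairs would be unanimous. If $h$ has no partner then Proposition 5.3 gives $ad$ the colour $h$ as well. If $h$ has a partner then $a,b,c,d$ lie in one component of $\Delta$, contrary to Lemma 5.4. ∎

Every finite partial order is the unanimity order of some set of linear orders. Our last result shows that most, but not all, are unanimity orders of CDs.

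**Theorem 6.3.** *The proportion of partial orders on $\{1,\dots,n\}$ which are Condorcet tends to $1$ as $n\to\infty$. The lattice of subsets of a $7$-element set is not Condorcet.*

*Proof.* Kleitman and Rothschild [13] proved that almost every labelled partial order consists of three antichains $L_1,L_2,L_3$, where all relations go from a lower level to a higher one and all of $L_1$ lies below all of $L_3$.

On each level take the orders built by adding its members in a fixed sequence, each at either end of the current word. This is a CD, since the newest member of a triple is never in the middle. Every member can be first and can be last. Take all concatenations of such orders for $L_1,L_2,L_3$, together with the orders obtained from them by interchanging one pair of incomparable neighbours from different levels.

The unanimity order of this domain is the given partial order. If two members of a triple lie in one level and the third member $u$ does not, then $u\mathrm N1$ or $u\mathrm N3$ holds. A triple meeting all three levels contains a unanimous pair. So we have a CD.

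Now suppose that the unanimity order of a CD is inclusion on the subsets of $\{\alpha,\beta,1,\dots,5\}$, with smaller sets first. For each element $j$, some order $R_j$ places the complement of $\{j\}$ before $\{j\}$. It then places every set without $j$ before every set containing $j$.

For $\gamma\in\{\alpha,\beta\}$ and $1\le i\le5$ put
$$S_{\gamma,i}=\{\gamma,i\},\qquad S'_{\gamma,i}=\{\gamma,1,\dots,5\}\setminus\{i\}.$$
Since $S_{\gamma,i}\subset S'_{\gamma,j}$ for $i\neq j$, a given order has $S'_{\gamma,i}<S_{\gamma,i}$ for at most one $i$ for each $\gamma$. So there is an $i$ for which this happens for neither $\gamma$ in either $R_\alpha$ or $R_\beta$.

For this $i$ write $p,p',q,q'$ for $S_{\alpha,i},S'_{\alpha,i},S_{\beta,i},S'_{\beta,i}$. Then $R_\beta$ restricts to $pp'qq'$ and $R_\alpha$ restricts to $qq'pp'$. The order $R_i$ has both $p'$ and $q'$ before both $p$ and $q$, and by symmetry we may assume that it has $p'<q'$. The three orders now restrict to $pp'q'$, $q'pp'$ and $p'q'p$, which is impossible in a CD. ∎

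By Theorem 6.1, almost every labelled partial order is therefore induced in the unanimity order of some MCD, while this lattice never is.

**Question 6.4.** Can Condorcet partial orders be recognised in polynomial time? Which is the smallest partial order that is not Condorcet?
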